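# Depth Separations for Neural Kernels on Unnormalized Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

On the unit sphere, depth does not enlarge the set of kernels of infinitely wide fully-connected networks. The Neural Network Gaussian Process (NNGP) kernel and the Neural Tangent Kernel (NTK) of any deep network can each be produced by one hidden layer with a suitable activation. We show that once inputs have different norms, no fixed depth suffices, even approximately and with arbitrary activations. First, we characterize the kernels of one hidden layer by a wave equation and recover the activation explicitly. We then show that the NNGP kernel of a depth-$M$ ReLU network needs exactly $M$ layers, and that the normalized Gaussian kernel belongs to no network of finite depth. Next, we prove that on any finite dataset, NNGP kernels of depth $L$ approximate every continuous dimension-free rotation-invariant kernel with error $O(1/L)$. A dataset of six points gives an $\Omega(1/L)$ lower bound for both NNGP and NTK. Finally, we determine the cost of emulating input normalization: on a spherical shell, the smallest NNGP error at depth $L$ is $(1+o(1))\ln^2L/(24L)$, attained by a cubic activation.

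## 1 Introduction

An infinitely wide network is described by two kernels. The NNGP kernel gives its distribution at initialization [1], and the NTK gives its evolution under gradient descent [2]. One can therefore ask what an architecture can express by asking which kernels it produces.

For fully-connected networks with inputs on the sphere, the answer is known. Every positive definite dot-product kernel is the NNGP kernel of one hidden layer [3]. Simon, Anand and DeWeese [4] proved the same for the NTK, and used it to replace deep networks by shallow ones with a designed activation.

These constructions prescribe the Hermite coefficients of the activation at a single input norm. This leaves two questions, which to our knowledge have remained open. First, which kernels can be reverse engineered into an activation when the inputs are not normalized? Secondly, can deep kernels still be collapsed to one hidden layer, or at least to some fixed number of layers?

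We answer both. Our starting point is the expansion of Han, Zandieh, Lee, Novak, Xiao and Karbasi [5], which writes the kernel of a layer on all of $\mathbb R^d$ as a power series in the cosine, with coefficients that depend on the norms. They use it to compute and sketch kernels. We use the fact that the radial coefficients are not independent: their variation in the norm is determined by the coefficients of higher degree. A layer therefore cannot change the ratio of two norms without distorting angles. A small change of size $\delta$ costs a distortion of order $\delta^2$, and later layers cannot undo it. Spreading a fixed change over $L$ layers costs order $1/L$. Our contributions are the following.

- **One hidden layer:** We give a necessary and sufficient condition for a kernel to be a one-layer NNGP kernel or NTK, and a formula for the activation (Theorem 1).
- **Exact depth of known kernels:** The depth-$M$ ReLU network cannot be replaced by fewer than $M$ layers for the NNGP kernel, or fewer than $M/2$ for the NTK. The normalized Gaussian kernel is not realized at any depth (Theorem 2).
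- **Universality at the optimal rate:** On finite datasets, deep NNGP kernels are universal with error $O(1/L)$, and this rate cannot be improved (Theorems 3 and 4).
- **Cost of normalization:** We find the optimal error for the cosine kernel on a shell, including its leading constant (Theorem 5).
- **Depth hierarchy:** For both NNGP and NTK, every depth is separated from some larger depth (Corollary 1).

### 1.1 Related Work

The closest results are those of Daniely et al. [3] and Simon et al. [4], compared with ours in Table 1. Han et al. [5] point out that [4] requires normalized data. They also list the activation of the normalized Gaussian kernel of Shankar et al. [6] as unknown, and compute its NTK without it. They do not study which kernels are realizable at a given depth. Bietti and Bach [7] showed that deep and shallow ReLU kernels on the sphere have the same eigenvalue decay, and Holzmüller and Schölpple [8] studied the corresponding function spaces for other activations. Those results compare function spaces, whereas ours compare the kernels themselves.

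Several of our tools are known. The differential identities in Lemma 1 are forms of Price's theorem [9]. The description of deep kernels on the sphere by a branching process is due to Liang and Tran-Bach [10]. Nearly linear activations are the basis of kernel shaping [11, 12], and activations that drive norms to a fixed point appear in self-normalizing networks [13]. The evolution of norms and correlations for a given activation is studied in [14, 15]. Our lower bounds hold for all choices of activations at once.

**Table 1:** Kernels of fully-connected networks with arbitrary activations.

| | Unit sphere [3, 4] | Unnormalized inputs (this work) |
|---|---|---|
| NNGP kernels of one hidden layer | all admissible kernels | those solving a wave equation |
| Layers needed for the depth-$M$ ReLU NNGP kernel | $1$ | $M$ |
| Layers needed for the normalized Gaussian | $1$ | no finite number |
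| NNGP error at depth $L$ on a finite dataset | $0$ | $O(1/L)$, tight |
| NNGP error at depth $L$ for the cosine kernel | $0$ | $\sim\ln^2L/(24L)$ on a shell |

## 2 Preliminaries

**Notations.** Inputs lie in $\mathbb R^d\setminus\{0\}$ with $d\ge2$. For inputs $x,y$ we write $s=\|x\|$, $t=\|y\|$ and $\rho=\langle x,y\rangle/(st)$, and we regard kernels as functions of $(s,t,\rho)$. The *cosine kernel* is the function $\rho$, that is, the linear kernel of the normalized inputs. The symbols $Z,Z'$ denote jointly Gaussian standard variables.

**Hermite polynomials.** Let $H_0,H_1,\dots$ be the Hermite polynomials normalized to be orthonormal under $\mathcal N(0,1)$. In particular $H_1(z)=z$ and $H_3(z)=(z^3-3z)/\sqrt6$. If $Z,Z'$ have correlation $\rho$, then $\mathbb E[H_\ell(Z)H_m(Z')]=\rho^\ell\mathbf 1_{\{\ell=m\}}$.

**Activations.** An *activation* is a measurable map $\sigma$ from $\mathbb R$ to a real separable Hilbert space with $0<\mathbb E\|\sigma(tZ)\|^2<\infty$ for all $t>0$. Ordinary activations are the *scalar* ones. An $\mathbb R^n$-valued activation describes a layer whose neurons are divided among $n$ scalar activations. For the NNGP kernel, Gaussian biases are also covered: replace $\sigma(u)$ by the random variable $\sigma(u+\beta Z)$, viewed as an element of $L^2$, and append a constant coordinate for an output bias.

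The *radial coefficients* of $\sigma$ are $r_\ell(t)=\mathbb E[\sigma(tZ)H_\ell(Z)]$. For $Z,Z'$ of correlation $\rho$, the *dual activation* is

$$
k_\sigma(s,t,\rho):=\mathbb E\langle\sigma(sZ),\sigma(tZ')\rangle=\sum_{\ell\ge0}\langle r_\ell(s),r_\ell(t)\rangle\rho^\ell. \tag{1}
$$

This is the expansion given for polynomials in [5, Theorem 1]. In general it follows by expanding $\sigma(s\,\cdot)$ and $\sigma(t\,\cdot)$ in $L^2$. Whenever the NTK is mentioned, we assume that $\sigma$ is locally absolutely continuous with $\mathbb E\|\sigma'(tZ)\|^2<\infty$ for all $t$. The Hermite coefficient of $t\sigma'(t\,\cdot)$ in degree $\ell-1$ is then $\sqrt\ell\,r_\ell(t)$. Hence $k_{\sigma'}=(st)^{-1}\partial_\rho k_\sigma$, as in [5, Theorem 3].

**Recursive expression for NNGP and NTK.** A *network of depth $L$* is a sequence of activations $\sigma_1,\dots,\sigma_L$, which may all differ. Put $K^{(0)}=\Theta^{(0)}=\langle x,y\rangle$. Let $s_h,t_h,\rho_h$ be the norms and the correlation after layer $h$, so that

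$$s_h^2=K^{(h)}(x,x),\qquad t_h^2=K^{(h)}(y,y),\qquad s_ht_h\rho_h=K^{(h)}(x,y).$$

The NNGP kernel and the NTK are given by

$$
K^{(h)}=k_{\sigma_h}(s_{h-1},t_{h-1},\rho_{h-1}),\qquad
\Theta^{(h)}=K^{(h)}+\Theta^{(h-1)}\,k_{\sigma_h'}(s_{h-1},t_{h-1},\rho_{h-1}).
$$

Unrolling the second recursion gives

$$
\Theta^{(L)}=s_Lt_L\sum_{h=0}^L\rho_h\prod_{i=h+1}^L\frac{\partial\rho_i}{\partial\rho_{i-1}}. \tag{2}
$$

Rescaling $\sigma_L$ multiplies both kernels by any desired positive constant.

**Definition 1 (Admissible kernel).** A continuous function $K(s,t,\rho)$ is *admissible* if $K(t,t,1)>0$ for all $t$ and

$$K(s,t,\rho)=\sum_{\ell\ge0}A_\ell(s,t)\rho^\ell,$$

where each $A_\ell$ is a positive semidefinite kernel on $(0,\infty)$.

Schoenberg's theorem [16] states that a continuous function of $\rho$ is positive semidefinite on spheres of all dimensions exactly when it is a power series with nonnegative summable coefficients. Apply it to $\sum_{i,j}v_iv_jK(\tau_i,\tau_j,\rho)$ and polarize. This shows that the admissible kernels are exactly the continuous functions of $(s,t,\rho)$ with positive diagonal that are positive semidefinite in every dimension.

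## 3 Exact Realization of Neural Kernels

In this section we ask when a kernel equals that of a network. We first treat one hidden layer, and then homogeneous kernels at any depth.

### 3.1 One Hidden Layer

On the sphere, the coefficients of a one-layer kernel can be chosen freely. Off the sphere, the first two determine all the others.

**Theorem 1.** *An admissible kernel $K=\sum_\ell A_\ell\rho^\ell$ is the NNGP kernel of one hidden layer if and only if every $A_\ell$ is smooth and*

$$
(\ell+1)(\ell+2)A_{\ell+2}=(s\partial_s-\ell)(t\partial_t-\ell)A_\ell\qquad\text{for all }\ell\ge0. \tag{3}
$$

*In that case, write $A_\ell(s,t)=\langle F_\ell(s),F_\ell(t)\rangle$ for $\ell=0,1$, and set $F_{\ell+2}=(t\partial_t-\ell)F_\ell/\sqrt{(\ell+1)(\ell+2)}$. Then $\sigma=\sum_\ell F_\ell(1)H_\ell$ realizes $K$. A scalar activation exists if and only if, in addition, $A_0$ and $A_1$ have rank at most one. The same statements hold for the NTK with $A_\ell$ replaced by $A_\ell/(\ell+1)$.*

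The proof is in Appendix B.2. In the variables $p=s^2$, $q=t^2$ and $c=\langle x,y\rangle$, condition (3) is the coefficientwise form of the wave equation

$$\partial_c^2K=4\,\partial_p\partial_qK .$$

As an example, if $A_1$ is a multiple of $st$, then (3) forces $A_3=0$. This already excludes the normalized Gaussian kernel $K_G=st\,e^{\rho-1}$.

### 3.2 Homogeneous Kernels

For $\theta\in[0,1]$, the leaky ReLU $\sqrt{1-\theta}\,u+\sqrt\theta\,|u|$ has dual activation $st\,g_\theta(\rho)$, where by [17]

$$
g_\theta(\rho)=(1-\theta)\rho+\frac{2\theta}{\pi}\Big(\sqrt{1-\rho^2}+\rho\arcsin\rho\Big).
$$

The normalized ReLU is the case $\theta=1/2$. The next theorem shows that these maps generate every realizable homogeneous kernel that is at least as regular as that of ReLU.

**Theorem 2.** *Let $\kappa(\rho)=\sum_\ell\kappa_\ell\rho^\ell$ have nonnegative coefficients, with $\kappa(1)=1$ and $\sum_\ell\ell^\beta\kappa_\ell<\infty$ for all $0<\beta<3/2$. Then $st\,\kappa(\rho)$ is the NNGP kernel of a depth-$L$ network if and only if $\kappa=g_{\theta_L}\circ\dots\circ g_{\theta_1}$ for some $\theta_1,\dots,\theta_L\in[0,1]$. Moreover:*

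1. *A network with the same NNGP kernel as the depth-$M$ ReLU network has depth at least $M$. A network with the same NTK has depth at least $M/2$.*
2. *The kernel $K_G$ is neither the NNGP kernel nor the NTK of any network.*

The proof is in Appendix B.3. In particular, the activation listed as unknown in [5, Table 1] does not exist.

## 4 Approximating Neural Kernels via Depth

The obstructions of Section 3 concern exact equality. We now show that they fade as the depth grows, and determine how fast.

**Universality on finite datasets.** The following is the counterpart, for unnormalized data, of the one-layer construction on the sphere.

**Theorem 3.** *Let $K$ be admissible, and let $X\subset\mathbb R^d\setminus\{0\}$ be a finite set with $n$ distinct norms. There is a constant $C=C(K,X)$ such that for every $L\ge1$ some depth-$L$ network satisfies*

$$\max_{x,y\in X}\big|K^{(L)}(x,y)-K(x,y)\big|\le C/L .$$

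*Its first $L-1$ activations are scalar and the last is $\mathbb R^n$-valued. If every $A_\ell$ has rank at most one, the last activation can also be scalar.*

The proof is in Appendix B.4, where we also show that scalar activations do not suffice for all targets. The rank-one case includes the cosine kernel and all homogeneous kernels, such as $K_G$. The network first moves the norms far apart while barely changing angles. Its last layer can then apply a different activation at each norm.

**A matching lower bound.** Let $X_6$ consist of the six points of a plane with norm $1$ or $2$ and polar angle $0$, $\pi/3$ or $\pi$.

**Theorem 4.** *Let $G$ be the NNGP kernel or the NTK of any depth-$L$ network. Then*

$$\max_{x,y\in X_6}\Big|G(x,y)-\frac{\langle x,y\rangle}{\|x\|\|y\|}\Big|>\frac1{1000(L+1)}.$$

The proof is in Appendix B.5. No bound on the size or the Lipschitz constants of the activations is assumed.

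**The cost of normalization.** When the norms fill an interval, the optimal error is larger by a factor of order $\ln^2L$.

**Theorem 5.** *Fix $0<R_0<R_1$. As $L\to\infty$,*

$$
\inf_{\sigma_1,\dots,\sigma_L}\ \sup_{R_0\le\|x\|,\|y\|\le R_1}\Big|K^{(L)}(x,y)-\frac{\langle x,y\rangle}{\|x\|\|y\|}\Big|=(1+o(1))\frac{\ln^2L}{24L}.
$$

*This value is attained, after rescaling the output, by using in every layer*

$$\sigma=\sqrt{1-\eta}\,H_1-\sqrt\eta\,H_3,\qquad\eta=\frac{\ln^2L}{6L^2}.$$

*With this activation in every layer, $\Theta^{(L)}/(L+1)$ is within $O(\ln^2L/L)$ of the cosine kernel on the shell.*

The proof is in Appendix B.6. Combining the upper and lower bounds gives the depth hierarchy. Distances below are in the supremum norm.

**Corollary 1.** *There is an absolute constant $C$ such that the following hold for every $L\ge1$.*

1. *Some scalar network of depth at most $CL$ has an NNGP kernel whose distance on $X_6$ from every NNGP kernel and NTK of depth at most $L$ is at least $1/(2000(L+1))$.*
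2. *The same holds for the NTK of some scalar network of depth at most $CL\ln^2(L+1)$.*
3. *On the shell $1\le\|x\|\le\exp(e^{\sqrt L})$, some scalar network of depth at most $CL$ has an NNGP kernel that is bounded by $2$ and has distance at least $1/C$ from every NNGP kernel of depth at most $L$.*

The proof is in Appendix B.7.

## 5 Discussion

The equivalence of deep and shallow fully-connected kernels depends on normalizing the inputs. Without normalization, no fixed depth reproduces all deeper kernels. Normalization itself is expensive to emulate: accuracy $\varepsilon$ in the NNGP kernel on a shell takes $(1+o(1))\ln^2(1/\varepsilon)/(24\varepsilon)$ layers.

Our results for the NTK are less sharp than those for the NNGP kernel. The bounds for the cosine kernel differ by a factor $\ln^2L$, the ReLU depth is determined only within a factor of two, and we do not claim an NTK version of Theorem 3. The separations concern kernel values, and we do not derive sample complexity bounds from them.

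## Appendix A. Branching Preliminaries

Fix a network and an input norm $t$. Let $r_{h,\ell}$ be the radial coefficients of $\sigma_h$. By Parseval's identity,

$$\mu_h(\ell):=\|r_{h,\ell}(t_{h-1})\|^2/t_h^2$$

is a probability distribution on $\ell\ge0$. Let $f_h$ be its generating function, and put

$$\nu_h=1-\mu_h(1),\qquad b_h=\sum_{\ell\ge2}\mu_h(\ell).$$

Following [10], grow a random tree from one root at level $L$. Each node at level $h\ge1$ independently has a $\mu_h$-distributed number of children at level $h-1$. Let $N_h$ be the number of nodes at level $h$, and set $N=N_0$ and $W=\sum_{h=0}^LN_h$.

If both inputs have norm $t$, then $\rho_h=f_h(\rho_{h-1})$ by (1). The generating function of $N_h$ is $f_L\circ\dots\circ f_{h+1}$, so the $h$-th summand in (2) is $\mathbb E[N_h\rho_h^{N_h}]=\mathbb E[N_h\rho^N]$. Therefore

$$
K^{(L)}(t,t,\rho)=t_L^2\,\mathbb E[\rho^N],\qquad\Theta^{(L)}(t,t,\rho)=t_L^2\,\mathbb E[W\rho^N]. \tag{4}
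$$

Let $P=\prod_h\mu_h(1)$ be the probability that the tree is a single path down to level $0$. Note that $\sum_h\nu_h\le-\ln P$.

**Proposition 1.** *The tree satisfies:*

1. $1-P\le2\Pr[N\ne1]$;
2. $\mathbb E W\le L+1+2\,\mathbb E[W\mathbf 1_{\{N\ne1\}}]$;
3. $\Pr[N\ge2]\ge P^2\sum_hb_h$ *and* $\Pr[N=3]\ge P^3\sum_h\mu_h(3)$.

*Proof.* Given levels $L,\dots,h$ with $N_h=m$, the variable $N$ is a sum of $m$ independent copies of a nonnegative integer variable. Let $z$ and $u$ be the probabilities that this variable equals $0$ and $1$. For $m\ge2$, the conditional probability of $N=1$ is

$$muz^{m-1}\le m(1-z)z^{m-1}\le(1-1/m)^{m-1}\le1/2 .$$

For $m=0$ it is zero. Applying this at the highest level with $N_h\ne1$ gives part 1. It also gives $\mathbb EN_h\le1+2\,\mathbb E[N_h\mathbf 1_{\{N\ne1\}}]$, and summing over $h$ gives part 2.

For part 3, consider the event that the tree is a path down to level $h$, the node there has at least two children, and the subtrees of its first two children are paths to level $0$. These events are disjoint for different $h$. Each implies $N\ge2$ and has probability at least $P^2b_h$. Requiring exactly three children, each followed by a path, gives the second inequality. ∎

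## Appendix B. Proofs

### B.1 Properties of the Radial Coefficients

We often use the following comparison. For $0<\lambda\le1$, the density of $\lambda Z$ is at most $1/\lambda$ times that of $Z$, so

$$\mathbb E\|\phi(\lambda Z)\|^2\le\lambda^{-1}\mathbb E\|\phi(Z)\|^2. \tag{5}$$

**Lemma 1.** *For every activation, $r_\ell(t)$ and $\mathbb E\|\sigma(tZ)\|^2$ are smooth in $t>0$, and $k_\sigma$ is continuous. Moreover,*

$$t\,r_\ell'(t)=\ell\,r_\ell(t)+\sqrt{(\ell+1)(\ell+2)}\;r_{\ell+2}(t), \tag{6}$$

$$t\,\frac{d}{dt}\mathbb E\|\sigma(tZ)\|^2=\mathbb E\big[(Z^2-1)\|\sigma(tZ)\|^2\big]. \tag{7}$$

*Proof.* With $\varphi$ the standard Gaussian density, $r_\ell(t)=\int\sigma(u)H_\ell(u/t)\varphi(u/t)\,du/t$. Since $\sigma$ is square integrable against every centered Gaussian, we may differentiate under the integral any number of times. This gives

$$t\,r_\ell'(t)=\mathbb E\big[\sigma(tZ)\big((Z^2-1)H_\ell(Z)-ZH_\ell'(Z)\big)\big].$$

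Now $zH_\ell-H_\ell'=\sqrt{\ell+1}\,H_{\ell+1}$ and $zH_{\ell+1}=\sqrt{\ell+2}\,H_{\ell+2}+\sqrt{\ell+1}\,H_\ell$, which yield (6). The same computation with $\|\sigma\|^2$ and $\ell=0$ gives (7).

The norm and all Hermite coefficients of $\sigma(t\,\cdot)$ are continuous in $t$. Hence $t\mapsto\sigma(t\,\cdot)$ is continuous in $L^2$, and (1) is continuous. ∎

**Lemma 2.** *Let $\sigma$ be scalar, and let $\nu(t)=1-r_1(t)^2/\sum_\ell r_\ell(t)^2$. A layer with this activation maps $(s,t,\rho)$ to a correlation $\rho'$ with*

$$|\rho'-\varsigma\rho|\le2(\nu(s)+\nu(t)),$$

*where $\varsigma$ is the sign of $r_1(s)r_1(t)$. Suppose also that $\sigma$ is odd and locally absolutely continuous, with $\mathbb E\sigma'(tZ)>0$ and*

$$v(t):=\operatorname{Var}(\sigma'(tZ))\big/\big(\mathbb E\sigma'(tZ)\big)^2<\infty .$$

*Then $\nu(t)\le v(t)$, and the output norm $t'$ satisfies $1\le t'/(t\,\mathbb E\sigma'(tZ))\le\sqrt{1+v(t)}$.*

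*Proof.* By (1), the linear term of $\rho'$ is $\varsigma\sqrt{(1-\nu(s))(1-\nu(t))}\,\rho$. By Cauchy–Schwarz, the other terms sum to at most $\sqrt{\nu(s)\nu(t)}$ in absolute value. This gives the first claim. The others follow from $r_0=0$, $r_1(t)=t\,\mathbb E\sigma'(tZ)$ and $\sum_{\ell\ge2}\ell\,r_\ell(t)^2=t^2\operatorname{Var}(\sigma'(tZ))$. ∎

**Power layers.** For $|\delta|\le1/4$, the activation $\operatorname{sign}(u)|u|^{1+\delta}$, suitably scaled, maps each norm $t$ to $t^{1+\delta}$. It has $v=\operatorname{Var}(|Z|^\delta)/(\mathbb E|Z|^\delta)^2=O(\delta^2)$. By Lemma 2 it changes every correlation by $O(\delta^2)$.

### B.2 Proof of Theorem 1

Necessity follows from (1) and (6). If $\sigma$ is scalar, every $A_\ell$ has rank at most one.

For sufficiency, a smooth positive semidefinite kernel has a smooth feature map, so the $F_\ell$ are well defined. They can be taken scalar when $A_0$ and $A_1$ have rank at most one. By (3) and induction, $A_\ell(s,t)=\langle F_\ell(s),F_\ell(t)\rangle$ for every $\ell$.

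Put $U_\ell(p)=\sqrt{\ell!}\,p^{-\ell/2}F_\ell(\sqrt p)$. The definition of $F_{\ell+2}$ says that $U_{\ell+2}=2U_\ell'$. Hence

$$\|U_\ell^{(j)}(p)\|\le2^{-j}\sqrt{(\ell+2j)!}\;p^{-\ell/2-j}\,K(\sqrt p,\sqrt p,1)^{1/2}.$$

For fixed $\ell$, this is at most $C^{j+1}j!$ on compact subsets of $(0,\infty)$. So $U_\ell$ is real analytic.

For $\tau>0$ define $\sigma_\tau(u)=\sum_mF_m(\tau)H_m(u/\tau)$. The series converges in $L^2(\mathcal N(0,\tau^2))$ because $\sum_m\|F_m(\tau)\|^2=K(\tau,\tau,1)$. By (5), it also converges in $L^2(\mathcal N(0,t^2))$ for $t\le\tau$. The generating function of the Hermite polynomials gives

$$H_m(\lambda z)=\sum_{\ell+2j=m}\sqrt{\frac{m!}{\ell!}}\;\lambda^\ell\,\frac{(\lambda^2-1)^j}{2^jj!}\,H_\ell(z). \tag{8}$$

Taking $\lambda=t/\tau$, we obtain for $0<t\le\tau$

$$\sqrt{\ell!}\;t^{-\ell}\,\mathbb E[\sigma_\tau(tZ)H_\ell(Z)]=\sum_{j\ge0}U_\ell^{(j)}(\tau^2)\frac{(t^2-\tau^2)^j}{j!}=U_\ell(t^2).$$

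The last equality holds because $U_\ell$ is analytic and its Taylor series converges on this whole interval. So the coefficients of $\sigma_\tau$ at norm $t$ are the $F_\ell(t)$, which means that $\sigma_\tau=\sigma_t$ almost everywhere. Thus all the $\sigma_\tau$ coincide with $\sigma=\sum_\ell F_\ell(1)H_\ell$. This is an activation with radial coefficients $F_\ell$, and $k_\sigma=K$.

Finally, the NTK of one hidden layer is $k_\sigma+\rho\,\partial_\rho k_\sigma=\sum_\ell(\ell+1)\langle r_\ell(s),r_\ell(t)\rangle\rho^\ell$. Apply the above to $\sum_\ell A_\ell\rho^\ell/(\ell+1)=\int_0^1K(s,t,w\rho)\,dw$, which is admissible. The resulting activation has $\sum_\ell\ell\|r_\ell(t)\|^2<\infty$ for all $t$, so it has the required square integrable derivative. ∎

### B.3 Proof of Theorem 2

Compositions of the $g_\theta$ are realized by leaky ReLU networks. The remaining statements rest on the following claim.

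**Claim.** *Suppose that $K^{(L)}(s,t,1)=c\,st$ for all $s,t>0$, and that the tree at norm $1$ satisfies $\mathbb EN^\beta<\infty$ for all $0<\beta<3/2$. Then every $f_h$ equals some $g_{\theta_h}$.*

*Proof of the claim.* No $\sigma_h$ is constant almost everywhere, since $K^{(L)}$ is not constant. Consider two inputs on a common ray, so that $\rho_L=1$. We show by downward induction that $\rho_h=1$ for all $h,s,t$. If $\rho_h=1$, then

$$\sigma_h(s_{h-1}Z)/s_h=\sigma_h(t_{h-1}Z')/t_h\quad\text{almost surely}, \tag{9}$$

where $Z,Z'$ have correlation $\rho_{h-1}$. If $|\rho_{h-1}|<1$, the pair $(Z,Z')$ has a positive density, and (9) makes $\sigma_h$ constant. So $\rho_{h-1}=\pm1$. It is continuous in $(s,t)$ and equals $1$ at $s=t$, hence it is $1$.

Thus (9) holds with $Z'=Z$. The range of $t\mapsto t_{h-1}$ is a nondegenerate interval, because $t_L=\sqrt c\,t$. On this interval, $r_{h,\ell}(\tau)=a(\tau)w_\ell$ for fixed vectors $w_\ell$, where $a(\tau)$ is the output norm of layer $h$. By (6),

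$$\sqrt{(\ell+1)(\ell+2)}\;w_{\ell+2}=(\alpha_h-\ell)w_\ell,\qquad\alpha_h:=\tau a'(\tau)/a(\tau).$$

Some $w_\ell$ is nonzero, so $\alpha_h$ does not depend on $\tau$. The chain rule gives $\prod_h\alpha_h=1$. Also,

$$\mu_h(\ell+2)=\frac{(\ell-\alpha_h)^2}{(\ell+1)(\ell+2)}\,\mu_h(\ell). \tag{10}$$

Suppose that some $\alpha_h<1$. Since $\alpha_h\ne0$, the factor in (10) never vanishes, and it equals $1-(2\alpha_h+3)/\ell+O(\ell^{-2})$. So $\mu_h(\ell)\asymp\ell^{-\alpha_h-3/2}$ along at least one parity class. The moment of $\mu_h$ of order $\beta=\max(1,\alpha_h+1/2)<3/2$ is therefore infinite.

No $f_i$ is constant, so $N_h\ge1$ with positive probability, and $\mathbb EN_{h-1}^\beta=\infty$. For the same reason, a node at level $h-1$ has a positive expected number of descendants at level $0$. Jensen's inequality, conditionally on $N_{h-1}$, now gives $\mathbb EN^\beta=\infty$, a contradiction.

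Hence all $\alpha_h\ge1$, and so all $\alpha_h=1$. Then (10) gives $\mu_h(\ell)=0$ for odd $\ell\ge3$, and determines the even part of $\mu_h$ up to a factor. The activation $|u|$ satisfies the same recursion. Therefore $f_h=g_{\theta_h}$ for some $\theta_h\in[0,1]$. ∎

By (4), the claim proves the first statement of the theorem.

Now write $\rho=1-u$ and $\omega=4\sqrt2/(3\pi)$. As $u\downarrow0$,

$$g_\theta'(1-u)=1-\tfrac32\omega\theta u^{1/2}+O(u^{3/2}),\qquad1-g_\theta(1-u)=u-\omega\theta u^{3/2}+O(u^{5/2}).$$

If $f_h=g_{\theta_h}$ for all $h$, then induction and (2) give, on the unit sphere,

$$1-\rho_L=u-\omega\Big(\sum_h\theta_h\Big)u^{3/2}+\tfrac32\omega^2\Big(\sum_{h<i}\theta_h\theta_i\Big)u^2+O(u^{5/2}), \tag{11}$$

$$\frac{\Theta^{(L)}(1,1,1-u)}{\Theta^{(L)}(1,1,1)}=1-\tfrac32\omega\,\frac{\sum_hh\theta_h}{L+1}\,u^{1/2}+O(u). \tag{12}$$

We also need a tail bound. If $\Phi=\sum_\ell a_\ell\rho^\ell$ has $a_\ell\ge0$ and $\Phi(1)-\Phi(1-u)=O(\sqrt u)$, then taking $u=1/m$ gives $\sum_{\ell\ge m}a_\ell=O(m^{-1/2})$. So $\sum_\ell\ell^\beta a_\ell<\infty$ for $0<\beta<1/2$. This applies to the ReLU NTK, and to the derivative of the ReLU NNGP kernel. Hence the ReLU NNGP kernel satisfies the moment hypothesis of the theorem, as does $K_G$.

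*The NNGP kernel.* If a depth-$L$ network has the kernel of the depth-$M$ ReLU network, then (11) gives $\sum_h\theta_h=M/2$ and $\sum_h\theta_h^2=M/4$. By Cauchy–Schwarz, $M^2/4\le LM/4$, so $L\ge M$. If it has kernel $K_G$, then the $u^{3/2}$ term in (11) vanishes. All $\theta_h$ are then zero and the kernel is linear in $\rho$, a contradiction.

*The NTK.* Suppose that $\Theta^{(L)}$ is the depth-$M$ ReLU NTK or $K_G$. On a ray it is a multiple of the rank-one kernel $st$. The difference $\Theta^{(L)}-K^{(L)}$ is a product of positive semidefinite kernels, so $K^{(L)}$ is also a multiple of $st$ on a ray. By (4) and the tail bound, $\mathbb E[WN^\beta]<\infty$ for $0<\beta<1/2$. Since $W\ge N$, the claim applies.

For ReLU, (12) gives $M/4=\sum_hh\theta_h/(L+1)\le L/2$. For $K_G$, it forces all $\theta_h=0$, which is again a contradiction. ∎

### B.4 Proof of Theorem 3

Constants in this proof may depend on $K$ and $X$. We may assume that $L$ is large. Put $T=\lfloor(L-1)/2\rfloor$.

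**Reduction to finite degree.** Let $M_\ell$ be the Gram matrix of $A_\ell\rho^\ell$ on $X$. Choose $Q_0$ such that $M_0,\dots,M_{Q_0}$ span the same space as all the $M_\ell$. The tail $\sum_{\ell>Q}M_\ell$ lies in this space and tends to zero. For large $Q\ge Q_0$ it is therefore a combination of $M_0,\dots,M_{Q_0}$ with coefficients in $(-1,1)$. After multiplying finitely many $A_\ell$ by positive constants, we may assume that $K=\sum_{\ell\le Q}A_\ell\rho^\ell$ on $X$.

Let $\tau_1<\dots<\tau_n$ be the norms in $X$, and let $z_1<\dots<z_n$ denote their images after the layers built so far. If $n=1$, the single activation $\sum_{\ell\le Q}\sqrt{A_\ell(\tau_1,\tau_1)}\,H_\ell(u/\tau_1)$ is exact, so let $n\ge2$. Define

$$D=\min_i\ln(z_{i+1}/z_i),\qquad m_i=\sqrt{z_iz_{i+1}}\ \ (1\le i<n),\qquad m_0=0,\quad m_n=\infty.$$

**Stage 1.** Let $D_0$ be a large constant depending on $n$. Using $T$ power layers with $\delta=O(1/T)$, we reach $D\ge D_0$. Each correlation changes by $O(T\delta^2)=O(1/T)$.

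**Stage 2.** For $0<\delta\le1$, let $\sigma$ be the odd, continuous, piecewise linear function with

$$\sigma'(u)=(1+\delta)^{i-1}\quad\text{for }m_{i-1}<|u|<m_i .$$

Put $Y=\sigma'(z_iZ)/(1+\delta)^{i-1}$. Then $|Y-1|\le2^n\delta$. Also $Y=1$ whenever $e^{-D/2}<|Z|<e^{D/2}$, an event of probability at least $1-2e^{-D/2}$. For $D\ge D_0$, Lemma 2 gives

$$v(z_i)=O_n(\delta^2e^{-D/2}),\qquad\ln z_i'=\ln z_i+(i-1)\ln(1+\delta)+O_n(\delta e^{-D/2}),$$

where $z_i'$ is the new norm. Since $\ln(1+\delta)\ge\delta\ln2$, the layer increases $D$ by at least $\delta/2$ if $D_0$ is large enough. It changes each correlation by $O(\delta^2e^{-D/2})$.

Apply such layers with $\delta=16/j$ for $j=T,T-1,\dots,16$, recomputing the $m_i$ each time. Before step $j$ we have $D\ge8\ln\frac{T+1}{j+1}$. The total change of each correlation is therefore

$$O\Big(\sum_{j\le T}\frac1{j^2}\cdot\frac{(j+1)^4}{T^4}\Big)=O(1/T).$$

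At the end, $e^{-D/2}=O(T^{-4})$. Add identity layers to reach depth $L-1$.

**Last layer.** Choose $a_{i\ell}\in\mathbb R^n$ with $\langle a_{i\ell},a_{j\ell}\rangle=A_\ell(\tau_i,\tau_j)$. In the rank-one case choose them in $\mathbb R$. Put $\phi_i=\sum_{\ell\le Q}a_{i\ell}H_\ell$ and

$$\sigma_L(u)=\phi_i(u/z_i)\,\mathbf 1_{\{|u|\le z_i\ln T\}}\quad\text{for }m_{i-1}<|u|\le m_i .$$

Then $\|\sigma_L(u)\|=O(\ln^QT)$ for all $u$. Moreover $\sigma_L(z_iZ)=\phi_i(Z)$ unless $|Z|\le e^{-D/2}$ or $|Z|>\ln T$. Hence

$$\mathbb E\|\sigma_L(z_iZ)-\phi_i(Z)\|^2=O(T^{-4}\ln^{2Q}T).$$

For inputs of norms $\tau_i$ and $\tau_j$, Cauchy–Schwarz gives

$$K^{(L)}=\sum_{\ell\le Q}A_\ell(\tau_i,\tau_j)\,\rho_{L-1}^\ell+O(1/T).$$

Since $|\rho_{L-1}-\rho|=O(1/T)$, the theorem follows. ∎

**Remark.** Scalar activations do not suffice in general. Take $K=A_1(s,t)\rho$ with $A_1(s,t)=\cos(\pi(s-t)/2)$, and suppose that a scalar network has error $\varepsilon$ on $X_6$. By (13) below and Proposition 1, $\sum_h\nu_h=O(\varepsilon)$ at both norms. Lemma 2 then gives $|\rho_L|\ge1-O(\varepsilon)$ for the two points on a ray, whereas $K(1,2,1)=0$. So $\varepsilon$ is bounded below independently of the depth.

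### B.5 Proof of Theorem 4

Suppose that the error is at most $\varepsilon=\gamma/(L+1)$, where $\gamma=10^{-3}$.

**The kernel is nearly linear on each circle.** Fix a norm $t\in\{1,2\}$. By (4), $G(t,t,\rho)=\sum_\ell c_\ell\rho^\ell$ with $c_\ell\ge0$. This function is within $\varepsilon$ of $\rho$ at $\rho=\pm1$ and $\rho=\pm\frac12$. Its even part is therefore at most $\varepsilon$ at $\rho=1$. Its odd part $G_{\rm odd}$ satisfies

$$\sum_{\ell\ge3\text{ odd}}(1-2^{1-\ell})c_\ell=G_{\rm odd}(1)-2G_{\rm odd}(\tfrac12)\le3\varepsilon .$$

Consequently

$$c_3\le4\varepsilon,\qquad\sum_{\ell\ne1}c_\ell\le5\varepsilon,\qquad\Big|\sum_\ell c_\ell-1\Big|\le\varepsilon. \tag{13}$$

**Every layer is nearly linear.** For the NNGP kernel, (4) and (13) give $|t_L^2-1|\le\varepsilon$ and $\Pr[N\ne1]\le6\varepsilon$.

For the NTK, Proposition 1(2) gives $1-\varepsilon\le t_L^2\,\mathbb EW\le(L+1)t_L^2+10\varepsilon$. The path contributes $(L+1)t_L^2P$ to $c_1$. Thus

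$$1-11\varepsilon\le(L+1)t_L^2,\qquad(L+1)t_L^2P\le1+\varepsilon. \tag{14}$$

It follows that $\mathbb E[W\mathbf 1_{\{N\ne1\}}]\le5\varepsilon/t_L^2\le6\gamma$. We always have $W\ge1$, and $W\ge L+1$ when $N\ge1$.

In both cases, then, $\Pr[N\ne1]\le6\gamma$ and $\Pr[N\ge2]\le6\varepsilon$. Proposition 1 gives

$$P\ge1-12\gamma,\qquad\sum_h\nu_h\le13\gamma,\qquad\sum_hb_h\le7\varepsilon. \tag{15}$$

**The ratio of the norms barely moves.** Now take $s=1$ and $t=2$, and put $\lambda_h=s_h/t_h$, so that $\lambda_0=1/2$. Let $\mu_h,\nu_h,b_h$ refer to the norm $t=2$. Expand

$$\sigma_h(t_{h-1}z)/t_h=w_0+w_1z+\psi(z),$$

where $\|w_0\|^2=\mu_h(0)$, $\|w_1\|^2=\mu_h(1)$ and $\mathbb E\|\psi(Z)\|^2=b_h$. Then $\lambda_h$ is the $L^2$ norm of this function evaluated at $z=\lambda Z$, where $\lambda=\lambda_{h-1}$. If $\lambda\in[1/4,1]$, the triangle inequality and (5) give

$$\Big|\lambda_h-\sqrt{\mu_h(0)+\mu_h(1)\lambda^2}\Big|\le2\sqrt{b_h}.$$

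Since $|\mu_h(0)+\mu_h(1)\lambda^2-\lambda^2|\le\nu_h$, the square root is within $\nu_h/\lambda$ of $\lambda$. Hence

$$|\lambda_h-\lambda_{h-1}|\le4\nu_h+2\sqrt{b_h}.$$

By (15) and Cauchy–Schwarz, these bounds sum to at most $52\gamma+2\sqrt{7\gamma}<1/4$. By induction, $\lambda_h\in[1/4,3/4]$ for every $h$.

On the other hand, $\lambda_L^2\ge(1-\varepsilon)/(1+\varepsilon)$ for the NNGP kernel. For the NTK, (14) at the two norms gives $\lambda_L^2\ge(1-11\varepsilon)(1-12\gamma)/(1+\varepsilon)$. Both bounds exceed $0.9$, a contradiction. ∎

### B.6 Proof of Theorem 5

**Lower bound.** Suppose that the error on the shell is at most $\varepsilon$, where $\varepsilon$ is below a small absolute constant. Then (13) holds at every norm $t\in[R_0,R_1]$. By (4) and Proposition 1, at each such norm

$$\sum_h\nu_h=O(\varepsilon),\qquad\sum_h\mu_h(3)\le4\varepsilon(1+O(\varepsilon)), \tag{16}$$

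with absolute implied constants.

Put $\phi(z)=\sigma_h(t_{h-1}z)/t_h$. Since $z^3=3H_1+\sqrt6H_3$ and $\mathbb EZ^4=3$, Cauchy–Schwarz gives

$$\mathbb E\big[Z^2\|\phi(Z)\|^2\big]\ge\tfrac13\big\|\mathbb E[Z^3\phi(Z)]\big\|^2\ge3\mu_h(1)-2\sqrt{6\mu_h(3)}.$$

By (7),

$$\frac{d\ln t_h}{d\ln t_{h-1}}=\frac{\mathbb E[Z^2\|\phi(Z)\|^2]-1}2\ge1-\tfrac32\nu_h-\sqrt{6\mu_h(3)}\ge\exp\Big(-\sqrt{6\mu_h(3)}-O(\nu_h)\Big).$$

Multiply over $h$, and use (16) and Cauchy–Schwarz. At every $t\in[R_0,R_1]$,

$$\frac{d\ln t_L}{d\ln t}\ge\exp\Big(-\sqrt{24L\varepsilon(1+O(\varepsilon))}-O(\varepsilon)\Big).$$

As $|t_L^2-1|\le\varepsilon$, the quantity $\ln t_L$ varies by at most $2\varepsilon$ over the shell. Integrating gives

$$\ln(R_1/R_0)\le2\varepsilon\exp\Big(\sqrt{24L\varepsilon(1+O(\varepsilon))}+O(\varepsilon)\Big). \tag{17}$$

We may assume $\varepsilon\le\ln^2L/L$. Then (17) yields $\sqrt{24L\varepsilon(1+o(1))}\ge\ln L-2\ln\ln L-O(1)$, which is the claimed lower bound.

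**Upper bound.** Constants now depend on $R_0$ and $R_1$. Put $\delta=\ln L/L$, so that $\eta=\delta^2/6$. By (8), the only radial coefficients of the cubic activation are

$$r_1(t)=t\Big(\sqrt{1-\eta}-\frac\delta2(t^2-1)\Big),\qquad r_3(t)=-\sqrt\eta\,t^3.$$

A layer maps the squared norm $p$ to $V(p)=r_1(\sqrt p)^2+r_3(\sqrt p)^2$. Expanding gives

$$V(p)-1=(p-1)\big(1-\delta p+O(\delta^2)\big),$$

uniformly for bounded $p$. For large $L$, the squared norms $p_h$ therefore move monotonically towards $1$, with $|p_h-1|=O((1-c\delta)^h)$ for some $c>0$. In particular $\sum_h|p_h-1|=O(1/\delta)$. Using the recursion again,

$$|p_L-1|\le|p_0-1|\exp\Big(-\delta L+\delta\sum_h|p_h-1|+O(L\delta^2)\Big)=O(1/L).$$

So $s_Lt_L=1+O(1/L)$.

For the two inputs, let $p_h,q_h$ be the squared norms and let $\nu_h,\nu_h'$ be the nonlinear masses. We have $\nu_h=\eta p_{h-1}^3/p_h=\eta(1+O(|p_{h-1}-1|))$, and likewise for $\nu_h'$. Since $r_1>0$ and $r_3<0$ at all norms that occur,

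$$\rho_h=\sqrt{(1-\nu_h)(1-\nu_h')}\;\rho_{h-1}+\sqrt{\nu_h\nu_h'}\;\rho_{h-1}^3. \tag{18}$$

Each step changes the correlation by $O(\eta)$, so $|\rho_h-\rho|=O(L\eta)$. Substituting this into (18),

$$\rho_h-\rho_{h-1}=\eta(\rho^3-\rho)+O\big(\eta|p_{h-1}-1|+\eta|q_{h-1}-1|+L\eta^2\big).$$

The error terms sum to $O(\eta/\delta+L^2\eta^2)=O(\ln L/L)$. Therefore

$$\Big(1+\frac{L\eta}4\Big)K^{(L)}-\rho=L\eta\Big(\rho^3-\frac34\rho\Big)+O\Big(\frac{\ln L}L\Big).$$

On $[-1,1]$ we have $|\rho^3-\frac34\rho|\le\frac14$, and $L\eta/4=\ln^2L/(24L)$. This proves the upper bound.

Finally, (18) gives $\partial\rho_h/\partial\rho_{h-1}=1+O(\eta)$. Each summand in (2) is then $\rho+O(L\eta)$, so $\Theta^{(L)}/(L+1)=\rho+O(\ln^2L/L)$. ∎

### B.7 Proof of Corollary 1

By Theorem 3, a scalar network of depth $O(L)$ has an NNGP kernel within $1/(2000(L+1))$ of the cosine kernel on $X_6$. By Theorem 5, the same holds for the NTK of a rescaled scalar network of depth $O(L\ln^2(L+1))$. Parts 1 and 2 follow from Theorem 4 and the triangle inequality.

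For part 3, fix a small absolute constant $\varepsilon_0>0$. With $\varepsilon=\varepsilon_0$, the right side of (17) is less than $e^{\sqrt L}$. So no NNGP kernel of depth at most $L$ is within $\varepsilon_0$ of the cosine kernel on the stated shell.

Now take $M$ power layers with $\delta=-B\sqrt L/M$. On the shell they give

$$0\le\ln t_M\le e^{(1-B)\sqrt L},\qquad|\rho_M-\rho|=O(B^2L/M).$$

Choose first $B$ and then $M/L$ to be large absolute constants. The resulting kernel is within $\varepsilon_0/2$ of the cosine kernel. It is therefore bounded by $2$, and at distance at least $\varepsilon_0/2$ from every NNGP kernel of depth at most $L$. ∎
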